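# A Farsighted Way to Calibrate

Claude

*Autonomous unpublished manuscript*

## Introduction

Suppose that a weather forecaster must take each day's forecast from a fixed finite grid, say the odd multiples of 5%. He cannot be calibrated exactly: if the chance of rain is always 50%, every forecast is off by at least five points. In general, if the worst-served distribution lies at distance $\lambda$ from the grid, Nature can force a quadratic calibration cost of $\lambda^2$ per period. Simplifying the theorem of Foster and Vohra (1998), Fudenberg and Levine (1999) showed that a myopic forecaster can come close to this limit. He tries each forecast $K$ times and then solves one static game after another, at a long-run cost of at most $\lambda^2+1/(K+1)$ per period. This note asks what is lost by solving the static games in place of the dynamic one.

We show that on every grid the value of the $T$-period game is $\lambda^2T+O(1)$. The best earlier bound we know of is $\lambda^2T+O(\log T)$, due to Foster and Hart (2023).¹ On almost every grid we find the value to within $o(1)$. If the forecaster does not know the horizon, the bounded term becomes a multiple of $\log\log T$, and we find the multiple for every grid. By contrast, on evenly spaced grids the myopic forecaster loses an amount linear in $T$, however long he initializes.

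There are two caveats. Our upper bounds concern expected cost, and the strategies that attain them come from the minmax theorem, not from a formula. Also, the grid is held fixed; we do not improve the rates obtained by refining it as the horizon grows.²

¹ Foster and Hart derive their bound from "calibeating," for which they show that the logarithm is necessary. By the Cauchy–Schwarz inequality, our result also bounds the expected cumulative $\ell_1$ calibration error by $\lambda T+O(1)$, where Hart (2025) has $\lambda T+O(\sqrt T)$. Gupta and Ramdas (2022) prove a lower bound of order $\sqrt T$ for a different quantity, the expected *positive part* of the error in excess of $\lambda T$.

² For that problem see Qiao and Valiant (2021), Dagan et al. (2025) and Fishelson et al. (2025). The first two papers develop the idea, also used here, that a forecaster who knows Nature's strategy can gain by not reporting it truthfully.

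## The Model

In each period the player makes an announcement $a\in A$ and Nature simultaneously picks an outcome $x\in X$. Both sets are finite, $|X|\ge2$, and both sides observe the past. Announcement $a$ stands for the forecast $p(a)\in\Delta(X)$, and $e(x)$ is the point mass at $x$. For a set $I$ of periods, let $n(a)$ count the uses of $a$ in $I$, and let $q(a)$ be the empirical distribution of outcomes at those uses. With the Euclidean norm, the cost of $I$ is

$$c(I)=\sum_a n(a)\|q(a)-p(a)\|^2 .$$

Terms with $n(a)=0$ are always omitted. We write $c_T=c(\{1,\dots,T\})$ and $\lambda=\max_\gamma\min_a\|p(a)-\gamma\|$. The *excess* of a strategy $\sigma$, and that of the game, are

$$R_T(\sigma)=\max_{\text{Nature}}Ec_T-\lambda^2T,\qquad R_T^*=\min_\sigma R_T(\sigma).$$

We use three facts about the cost. First, $c(I\cup I')\le c(I)+c(I')$ for disjoint sets, by Cauchy–Schwarz. Second, fix $h\in\Delta(X)$, and let $S(a)$ be the sum of $e(x_t)-h$ over the uses of $a$ in $I$. Expanding the square gives

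$$c(I)=\sum_{t\in I}\Big(\|p(a_t)-h\|^2-2(p(a_t)-h)\cdot(e(x_t)-h)\Big)+Q,\qquad Q=\sum_a\frac{\|S(a)\|^2}{n(a)}.\tag{1}$$

Third, adding a period $(a,x)$ raises the cost by $\|p(a)-e(x)\|^2-\frac{n(a)}{n(a)+1}\|q(a)-e(x)\|^2$. If $x$ has distribution $\gamma$, the expected increase is therefore

$$g(a,\gamma)=\|p(a)-\gamma\|^2-\frac{n(a)}{n(a)+1}\|q(a)-\gamma\|^2+\frac{1-\|\gamma\|^2}{n(a)+1}.\tag{2}$$

This is a rearrangement of Fudenberg and Levine's Lemma 1. A *$K$-initialized myopic strategy* makes each announcement $K$ times in a fixed order, and afterwards picks a mixed action $\alpha$ to minimize $\max_\gamma g(\alpha,\gamma)$.

A *hole* is a distribution at distance $\lambda$ from the grid. Let $H$ be the set of holes, and let $N(h)$ be the set of announcements nearest to $h$. Our results rest on the fact that Nature loses at a linear rate when it moves away from a hole.

**Lemma 1:** $H$ is finite, and there is $\kappa\in(0,1]$ such that for all $h\in H$ and $\gamma\in\Delta(X)$,

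(i) $\max_{a\in N(h)}(p(a)-h)\cdot(\gamma-h)\ge\kappa\|\gamma-h\|$;

(ii) $\min_a\|p(a)-\gamma\|^2\le\lambda^2-\kappa\,\mathrm{dist}(\gamma,H)$.

*Proof:* Suppose that a feasible unit direction $v$ at $h$ had $(p(a)-h)\cdot v\le0$ for all $a\in N(h)$. A small step along $v$ would then put every grid point at distance greater than $\lambda$, which is impossible. The feasible unit directions form a compact set, so (i) holds at $h$ with some $\kappa_h>0$. Hence $\min_a\|p(a)-\gamma\|^2\le\lambda^2-\kappa_h\|\gamma-h\|$ whenever $\|\gamma-h\|\le\kappa_h$. Thus the compact set $H$ consists of isolated points and is finite, and (ii) holds near $H$. Elsewhere (ii) holds by compactness, after reducing $\kappa$. ☑

Set $M=|A|+\sum_{h\in H}|N(h)|$. Let $\mu$ be the largest eigenvalue of any of the covariance matrices $\mathrm{diag}(h)-hh^\top$, $h\in H$. A grid is *regular* if it has only one hole $h$, and $|N(h)|=|\mathrm{supp}\,h|$.

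With two outcomes, the *evenly spaced grid* consists of the probabilities $\frac1{2m},\frac3{2m},\dots,\frac{2m-1}{2m}$. It is not regular. It has $M=3m$, and we may take $\kappa=\lambda=1/(\sqrt2\,m)$.

## Main Results

**Theorem 1:** There is an absolute constant $C$ such that for every grid and every $T$,

$$\max_{h\in H}\,(1-\|h\|^2)\le R_T^*\le CM\log(M/\kappa).$$

**Theorem 2:** Lebesgue almost every grid in $\Delta(X)^A$ is regular. On a regular grid with hole $h$,

$$\lim_{T\to\infty}R_T^*=|\mathrm{supp}\,h|\,(1-\|h\|^2).$$

For example, take two outcomes and a grid that contains 0 and 1 and has a unique longest gap, with midpoint $y$. The value of the game is then $\lambda^2T+4y(1-y)+o(1)$.

**Theorem 3:** On every grid there is a single strategy with $R_T(\sigma)\le(2\mu+o(1))\log\log T$. Every strategy has $\max_{t\le T}R_t(\sigma)\ge(2\mu-o(1))\log\log T$.

**Theorem 4:** Take the evenly spaced grid with $m\ge4$ even. For all sufficiently large $K$, every $K$-initialized myopic strategy has $\liminf R_T(\sigma)/T>0$. If $K$ is also even, the least constant that bounds $\limsup c_t/t$ almost surely, against every strategy of Nature, is exactly $\lambda^2+\frac1{2(K+1)}$.

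On the grid of Theorem 4, then, the excess is linear in $T$ for the myopic player. It is at most $(1+o(1))\log\log T$ for a farsighted player, and $O(m\log m)$ if he knows the horizon. The Appendix shows that the last bound must grow as a power of $m$, so regularity cannot be dropped from Theorem 2.

For the upper bounds we apply the minmax theorem to the whole game, as in Hart (2025), and let Nature choose the date of evaluation as well. Fix a probability distribution over pairs consisting of a date $\tau\le T$ and a pure strategy for Nature. Let $\gamma_t$ be the distribution of $x_t$ given the history and the event $\tau\ge t$. It does not depend on the player's behavior strategy, whose probabilities cancel in Bayes' rule. An *informed rule* chooses the mixed action $\alpha_t$ from the history and $\gamma_1,\dots,\gamma_t$. Play stops at $\tau$, and whether it continues counts as part of the past. Given the past, $a_t$ and $x_t$ are independent.

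**Lemma 2:** Let $f$ be a function of the date, and suppose that an informed rule gives $E[c_\tau-\lambda^2\tau-f(\tau)]\le0$. If this holds whenever $\tau\equiv T$, then $R_T^*\le f(T)$. If it holds for all bounded $\tau$, then a single strategy has $R_t(\sigma)\le f(t)$ for all $t$.

*Proof:* Apply the minmax theorem and Kuhn's theorem to the finite game with payoff $c_\tau-\lambda^2\tau-f(\tau)$. This gives the first claim. In the second case it shows that for each $T$ some behavior strategy has $R_t(\sigma)\le f(t)$ for all $t\le T$. These sets of strategies are nested and compact in the product topology, so they have a common point. ☑

Our informed rule divides the periods among *accounts*, whose costs are bounded separately. There is one general account, and at any time each hole $h$ has one open account. The *size* $n$ of an account of $h$ is its number of periods. Its *deviation* $D$ is the sum of $\|\gamma_t-h\|$ over those periods. Put $L=\lceil(1000M/\kappa)^8\rceil$, and call such an account *mature* once $n\ge L$. Period $t$ is assigned as follows.

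1. If an open account is mature, it receives the period. (There is never more than one.)
2. Otherwise, if $\gamma_t$ is within $1/L$ of a hole, the open account of one such hole receives it.
3. Otherwise the general account receives it.

In the general account, the player announces a grid point nearest to $\gamma_t$. In an account of $h$, he picks a maximizer in Lemma 1(i) with probability $1-\kappa/6$, and otherwise draws uniformly from $N(h)$. As soon as a mature account has $D\ge n^{1/4}$, it is closed and replaced by an empty one.

The idea is that the player stays with a hole until Nature has paid to move him. In an account of $h$ the conditional mean of $(p(a_t)-h)\cdot(e(x_t)-h)$ is at least

$$\big[(1-\kappa/6)\kappa-\sqrt2\,\kappa/6\big]\|\gamma_t-h\|\ge\tfrac\kappa2\|\gamma_t-h\|.$$

In the general account, (2) and Lemma 1(ii) show that the $i$th use of an announcement has expected cost at most $\lambda^2-\kappa/L+1/i$. Using (1) and subadditivity, and letting $j$ range over the nonempty accounts of holes, we obtain

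$$E[c_\tau-\lambda^2\tau]\le|A|\big(1+\log(L/\kappa)\big)+E\sum_j(Q^j-\kappa D^j).\tag{3}$$

The next lemma, proved in the Appendix, bounds the terms $Q^j$.

**Lemma 3:** Fix an account of a hole $h$, let $k=|N(h)|$, and condition on the past at the start of its first period. Let $Q_n$ be its value of $Q$ at size $n$, or zero if it never reaches that size.

(a) $E\sup_n(Q_n-16k\log n)^+\le k\log L$.

(b) If $n^*$ is determined when the account matures, and is zero if it never does, then $E\big[Q_{n^*}1\{n^*\ge L^3\}\big]\le k\log L$.

(c) There is a nondecreasing $f\ge0$, depending only on the grid, with $f(n)=(2\mu+o(1))\log\log n$ and $E\sup_n(Q_n-f(n))^+\le1$.

*Proof of Theorems 1 and 3:* First take $\tau\equiv T$. If an account matures in period $s$, let $n^*=L+T-s$. This will be its final size unless it is closed. Let $Z^j$ be the sum of the two random variables bounded in (a) and (b) for account $j$. Whether an account starts in a given period is known before that period's draws, so $E\sum_jZ^j\le E\sum_j2k^j\log L$. The last term of (3) is therefore at most

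$$E\sum_j\big(Q^j-Z^j+2k^j\log L-\kappa D^j\big).\tag{4}$$

A closed account has size $n\ge L$ and contributes at most $18M\log n-\kappa n^{1/4}$. This is negative, since $\kappa n^{1/4}\ge1000Mn^{1/8}\ge125M\log n$. An open account of size less than $L^3$ contributes at most $50k^j\log L$. A larger open account has size $n^*$, so it contributes at most $2k^j\log L$. Each hole has one open account, so (4) is at most $50M\log L$. This proves the upper bound in Theorem 1.

For general $\tau$, form $Z^j$ from (a) and (c) instead. Closed and immature accounts are treated as before. At most one open account is mature, and it contributes at most $f(\tau)+2k^j\log L$. Thus $E[c_\tau-\lambda^2\tau-f(\tau)]$ is bounded above by a constant, and Lemma 2 gives the upper bound in Theorem 3.

For the lower bounds, let the outcomes be drawn independently from a hole $h$. Put $S_t=\sum_{s\le t}(e(x_s)-h)$, and let $\tau\le T$ be a stopping time of the outcomes. In (1) the linear terms have mean zero, and $Q\ge\|S_\tau\|^2/\tau$ by Cauchy–Schwarz. So every strategy has

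$$E[c_\tau-\lambda^2\tau]\ge E\big[\|S_\tau\|^2/\tau\big].$$

Taking $\tau\equiv T$ gives $R_T(\sigma)\ge1-\|h\|^2$. This completes Theorem 1, and also Theorem 3 when $\mu=0$.

In general, conditioning on the entire outcome sequence shows that the left side is at most $\max_{t\le T}R_t(\sigma)$. If $\mu>0$, choose $h$ and a unit eigenvector $v$ that attain it. Then $v\cdot S_t$ is a mean-zero random walk with bounded steps of variance $\mu$. For such a walk, the theorem of Darling and Erdős (1956) implies that

$$\max_{t\le T}\frac{(v\cdot S_t)^2}{2\mu t\log\log T}\to1\quad\text{in probability.}$$

Let $\tau$ be the first date at which this ratio exceeds $1-\varepsilon$, or $T$ if there is none. Since $\varepsilon>0$ is arbitrary, Theorem 3 follows. ☑

For the exact constant we need to know in what proportions the announcements around a hole are used. Let $V$ be the space of vectors that sum to zero and vanish outside $\mathrm{supp}\,h$. Let $v(\alpha)$ be the orthogonal projection of $\sum_a\alpha(a)(p(a)-h)$ on $V$. The following is proved in the Appendix.

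**Lemma 4:** Almost every grid is regular. On a regular grid, $v$ has exactly one zero $w$ in $\Delta(N(h))$. All its weights are positive, and $\sum_aw(a)(p(a)-h)\cdot(\gamma-h)\ge0$ for every $\gamma\in\Delta(X)$.

*Proof of Theorem 2:* For the lower bound, let the player use an optimal $T$-period strategy, and let Nature play $\gamma_t=h-T^{-2/3}v(\alpha_t)$. This is feasible for large $T$. The function

$$\psi(\alpha)=\sum_a\alpha(a)\big(\|p(a)-h\|^2-\lambda^2\big)+2\|v(\alpha)\|^2$$

is continuous and nonnegative on $\Delta(A)$, and vanishes only at $w$. By (1),

$$R_T^*\ge T^{-2/3}E\sum_t\psi(\alpha_t)+EQ.$$

Since $R_T^*$ is bounded, it follows that $T^{-1}E\sum_t\|\alpha_t-w\|\to0$. Hence $n(a)/T\to w(a)$ in probability.

Let $U(a)$ be the sum of $e(x_t)-\gamma_t$ over the uses of $a$, so that $S(a)=U(a)+O(T^{1/3})$. As $U(a)$ is a martingale with bounded increments, $E\|U(a)\|^4=O(T^2)$, and

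$$\frac{E\|U(a)\|^2}{T}=\frac1TE\sum_t\alpha_t(a)(1-\|\gamma_t\|^2)\to w(a)(1-\|h\|^2).$$

So $\|S(a)\|^2/T$ is uniformly integrable, and its mean has the same limit. Restricting to the event $n(a)\le(w(a)+\varepsilon)T$ and then letting $\varepsilon\to0$ gives $\liminf E[\|S(a)\|^2/n(a)]\ge1-\|h\|^2$ for each $a\in N(h)$. Summing over $N(h)$ proves the lower bound.

For the upper bound we use Lemma 2 with a different informed rule. Fix $\varepsilon\in(0,1/3)$, and put $r=\varepsilon^2\kappa/4$ and $F=\lceil T^{1/4}\rceil$. Call a period *near* if $\|\gamma_t-h\|\le r$, and *far* otherwise. A main account receives all near periods and the first $F$ far ones. In it the player draws from $w$ with probability $1-\varepsilon$, and otherwise picks a maximizer in Lemma 1(i). The remaining $T'$ periods go to a general account, where he announces a nearest grid point.

In the main account the linear terms of (1) have total expectation at most $-2\varepsilon\kappa ED$. Write $S(a)=U(a)+B'(a)+B''(a)$, where $B'$ and $B''$ sum $\gamma_t-h$ over the near and far uses of $a$ in this account. Let

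$$G=\sum_a\frac{\|U(a)\|^2}{n(a)},\qquad J=\sum_a\frac{\|B''(a)\|^2}{n(a)}\le\min\Big\{2F,\ \frac{2F^2}{\min_{a\in N(h)}n(a)}\Big\}.$$

Cauchy–Schwarz gives $\sum_a\|B'(a)\|^2/n(a)\le rD$, and therefore

$$Q\le(1+\varepsilon)G+4J/\varepsilon+\varepsilon\kappa D.$$

By (2), the general account adds at most $E\big[|A|(1+\log T)1\{T'>0\}-\kappa rT'\big]$ to the excess. If $T'>0$ then $D\ge rF$, so for large $T$ the remaining gain $\varepsilon\kappa D$ covers the logarithmic term. Thus

$$Ec_T-\lambda^2T\le E\big[(1+\varepsilon)G+4J/\varepsilon-\kappa rT'\big].\tag{5}$$

By Azuma's inequality and a union bound, with probability $1-o(1/T)$ we have both $G\le\log^2T$ and $n(a)\ge(1-\varepsilon)w(a)(T-T')-T^{2/3}$ for all $a\in N(h)$. The bracket in (5) is $O(T)$, so the exceptional event contributes $o(1)$. Outside that event, for large $T$, the bracket is negative if $T'>\varepsilon T$. If $T'\le\varepsilon T$, then $n(a)\ge(1-3\varepsilon)w(a)T$ and $J=O(T^{-1/2})$. Finally,

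$$E\|U(a)\|^2\le(w(a)+\varepsilon)(1-\|h\|^2+2r)T+F.$$

Together these give

$$\limsup R_T^*\le\frac{1+\varepsilon}{1-3\varepsilon}\,(1-\|h\|^2+2r)\sum_{a\in N(h)}\frac{w(a)+\varepsilon}{w(a)}.$$

Now let $\varepsilon\to0$. ☑

It remains to see why myopia fails. An announcement made only $K$ times carries the charge $(1-\|\gamma\|^2)/(K+1)$ in (2). The charge would fall with use, but the myopic player ignores this. He may therefore stay forever with announcements that are farther from the truth.

*Proof of Theorem 4:* With two outcomes $1-\|\gamma\|^2\le1/2$. So (2), the minmax theorem and the strong law give $\limsup c_t/t\le\lambda^2+\frac1{2(K+1)}$ almost surely. This part is Fudenberg and Levine's argument.

For the converse, represent each distribution by its first coordinate minus $1/2$. The outcomes become $\pm1/2$, the grid consists of odd multiples of $\ell=1/(2m)$, and $\lambda^2=2\ell^2$. By (2), each announcement has a cost line

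$$\tfrac12g(y)=p^2-\frac n{n+1}q^2+\frac1{4(n+1)}-2y\Big(p-\frac n{n+1}q\Big).$$

Let $a$ and $b$ be the announcements $-3\ell$ and $3\ell$. Call a state a *trap* if the line of $a$ rises, the line of $b$ falls, and they cross at a point of $(-1/2,1/2)$ strictly below all other lines. In a trap the minmax action is unique: it is the mixture of $a$ and $b$ with slope zero. Traps form an open set in the variables $(q,1/n)$, where we allow $1/n=0$. If $a$ and $b$ both have $1/n=0$ and $q=s\in[0,3\ell)$, their lines cross at $y=0$ at height $9\ell^2-s^2$.

Fix $s_0\in(\sqrt8\,\ell,3\ell)$, so that $9\ell^2-s_0^2<\ell^2$. By openness there is $K_0\ge\ell^{-2}$ with the following property. A state is a trap whenever all counts are at least $K_0$, both $q(a)$ and $q(b)$ are within $1/K_0$ of $s_0$, and every other $q$ is within $1/K_0$ of zero.

Let $K\ge K_0$. During initialization Nature gives every announcement other than $a,b$ the average $q_0=0$ if $K$ is even, and $q_0=1/(2K)$ if $K$ is odd. At $y=0$ their lines then have height at least $\ell^2+\eta$, where

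$$\eta=\frac{1/4-Kq_0^2}{K+1}>0.$$

Fix $\theta\in(0,1)$ and define $s^*\in(0,s_0)$ by $9\ell^2-s^{*2}=\ell^2+\theta\eta$. By openness and compactness there is $n_1\ge K$ with a second property. While the other announcements remain as initialized, a state is a trap whenever $n(a),n(b)\ge n_1$ and both $q(a),q(b)$ are within $2/n_1$ of a common point of $[s^*,s_0]$.

Choose outcomes $z_1,z_2,\dots$ whose $n$th partial sum is within 1 of $\min(n,n_1)s_0+(n-n_1)^+s^*$. Nature plays $z_1,\dots,z_K$ during the initialization of each of $a$ and $b$. It then plays each of $z_{K+1},\dots,z_{n_2}$ twice in succession, where $n_2$ is large. If the player alternates between $a$ and $b$, the two properties show that every state on the way is a trap. So he does alternate with positive probability.

After that Nature draws independent outcomes with mean $s^*$. For large $n_2$ both averages start within $1/n_1$ of $s^*$. By Hoeffding's inequality, the chance that either ever leaves $s^*\pm2/n_1$ is at most $4\sum_{n>n_2}e^{-2n/n_1^2}$, which is less than one for large $n_2$. If neither leaves, the player is trapped forever and uses both announcements with probabilities bounded away from zero. Then $q(a)$ and $q(b)$ tend to $s^*$, and his mixture tends to the one with mean $s^*$. Hence with positive probability

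$$c_t/t\to2(9\ell^2-s^{*2})=\lambda^2+2\theta\eta.$$

For even $K$, letting $\theta\to1$ gives the exact bound.

Finally, if play ever departs from this plan, let Nature switch permanently to a fair coin. The strong law then gives $\liminf c_t/t\ge\lambda^2$. Fatou's lemma now yields $\liminf R_T(\sigma)/T>0$. ☑

## Appendix

We use two martingale inequalities, each for a martingale starting at zero.

- A martingale in Euclidean space with increments of norm at most $b$ satisfies $P(\|Y_i\|\ge r)\le2e^{-r^2/(2b^2i)}$ (Pinelis 1994, Theorem 3.5).
- For a real martingale with increments bounded by $b$, the chance that at some date it is at least $r$ while its summed conditional variances are at most $s$ is at most $e^{-r^2/(2(s+br))}$ (Freedman 1975).

*Proof of Lemma 3:* Write $S(a)=U(a)+B(a)$, where $U(a)$ sums $e(x_t)-\gamma_t$ and $B(a)$ sums $\gamma_t-h$ over the uses of $a$ in the account. Then $\sum_a\|B(a)\|\le D$. The rule ensures that $D\le1$ for $n\le L$, and that $D\le n^{1/4}+\sqrt2\le3n^{1/4}$ always.

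Put $\beta=\kappa/(12M)$. Each $a\in N(h)$ is drawn with probability at least $2\beta$. Call size $n$ *balanced* if $n(a)\ge\beta n$ for all $a\in N(h)$. Let $W_n=2n$ if $n\ge L$ and the account reaches size $n$ unbalanced, and let $W_n=0$ otherwise. For $n\ge L$ we have $M\le n^{1/8}$ and $\beta\ge n^{-1/8}$, so Azuma's inequality gives

$$EW_n\le2nMe^{-2\beta^2n}\le2n^{9/8}e^{-2n^{3/4}},\qquad\sum_nEW_n\le1.$$

Let $G_n=\sum_a\|U(a)\|^2/n(a)$ at size $n$ if that size is reached and $W_n=0$, and let $G_n=0$ otherwise. In the first case $\sum_a\|B(a)\|^2/n(a)\le1$. Indeed, this sum is at most $D^2$ if $n<L$, and at most $9/(\beta\sqrt n)$ if $n\ge L$. Since $Q_n\le2n$ always, for every $\varepsilon>0$

$$Q_n\le(1+\varepsilon)G_n+1+1/\varepsilon+W_n.\tag{6}$$

(a) Let $U_i$ be the value of $U(a)$ after the $i$th use of $a$, held constant after the last use. This is a martingale with increments of norm at most $\sqrt2$. So $P(\|U_i\|^2/i\ge z)\le2e^{-z/4}$, and

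$$E\sup_i\big(\|U_i\|^2/i-8\log i\big)^+\le\sum_i8i^{-2}<14.$$

By (6) with $\varepsilon=1$, the expectation in (a) is at most $28k+3\le k\log L$.

(b) Condition on the past at maturity, and suppose that $n=n^*\ge L^3$. Let $U'(a)$ and $n'(a)$ count only the periods after maturity. Since $\sum_a\|U(a)-U'(a)\|\le\sqrt2L$, balance gives

$$G_n\le\frac{4L^2}{\beta n}+4\sum_a\frac{\|U'(a)\|^2}{n'(a)+\beta n}.$$

The first term is at most 1. The $i$th use of $a$ after maturity raises its fraction by at most $1/(i+\beta n)$ in expectation, and these bounds sum to at most $\log(1+1/\beta)$. By (6), the expectation in (b) is at most $8k\log(1+1/\beta)+5\le k\log L$.

(c) Fix $\nu>\mu$, and choose $\rho>1$ and $\nu'$ with $\rho^2\mu<\nu'<\nu$. Consider the compact set of pairs $(u,y)$ with $y\in\Delta(N(h))$, all $y(a)\ge\beta$, and $\sum_a\|u(a)\|^2/y(a)=1$. For each pair, taking $\theta(a)$ to be $u(a)/y(a)$ times a factor slightly above one gives

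$$\sum_a\theta(a)\cdot u(a)>1,\qquad\sum_ay(a)\|\theta(a)\|^2<\rho.$$

These conditions are open, so some finite set $\Theta$ contains a suitable $\theta$ for every pair.

Suppose that $G_n\ge z>0$ for some $n\in[\rho^i,\rho^{i+1})$, where $\rho^i\ge L$. Take $y(a)=n(a)/n$ and $u=U/\sqrt{nG_n}$. Then for some $\theta\in\Theta$ the martingale $\sum_a\theta(a)\cdot U(a)$ is at least $\sqrt{\rho^iz}$. Its summed conditional variances, each computed given the past and $a_t$, are at most

$$\mu\sum_an(a)\|\theta(a)\|^2+O(D)\le\mu\rho^{i+2}+O(\rho^{i/4}).$$

For large $i$ and $z\le\rho^{i/2}$, Freedman's inequality bounds the probability of this event by $|\Theta|e^{-z/(2\nu')}$. Integrating, and using $G_n\le2n$ for larger $z$, we get

$$E\max_{\rho^i\le n<\rho^{i+1}}(G_n-2\nu\log\log n)^+\le|\Theta|\Big(2\nu'(i\log\rho)^{-\nu/\nu'}+2\rho^{i+1}e^{-\rho^{i/2}/(2\nu')}\Big).$$

This is summable in $i$, and does not depend on Nature's strategy. In view of (6), there are therefore integers $3\le n_1<n_2<\cdots$, depending only on the grid, with

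$$E\sup_{n\ge n_j}\big(Q_n-(2\mu+1/j)\log\log n\big)^+\le2^{-j}.$$

Define $f_0(n)=2n$ for $n<n_1$, and $f_0(n)=(2\mu+1/j)\log\log n$ for $n_j\le n<n_{j+1}$. Then $f(n)=\max_{i\le n}f_0(i)$ has the required properties. ☑

*Proof of Lemma 4:* Take any hole $h$ of any grid. Lemma 1(i) and the minmax theorem give a $w\in\Delta(N(h))$ that satisfies the stated inequality. Every direction in $V$ is feasible at $h$, so $v(w)=0$. Lemma 1(i) also shows that zero is interior, in $V$, to the convex hull of the projections of $p(a)-h$, $a\in N(h)$. Hence $|N(h)|\ge\dim V+1=|\mathrm{supp}\,h|$. With equality the projections are the vertices of a simplex, so $w$ is unique and positive.

For $Y\subseteq X$, the polynomials $1$ and $\|p-e(x)\|^2$, $x\in Y$, are linearly independent on $\Delta(X)$. So on almost every grid, the matrix of their values at any $|Y|+1$ grid points is nonsingular. Because

$$\sum_xh(x)\|p(a)-e(x)\|^2=\|p(a)-h\|^2+1-\|h\|^2,$$

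no $h$ with support $Y$ is then equidistant from $|Y|+1$ grid points. Thus every hole of such a grid has $|N(h)|=|\mathrm{supp}\,h|$, and has its own weights $w_h$, which we extend by zero to $A$.

Now perturb the grid slightly. By the simplex property, a unique point of $h+V$ is equidistant from the $p(a)$, $a\in N(h)$, and it varies smoothly. It stays in $\Delta(X)$, and these remain its nearest grid points. Its squared distance from them is therefore a smooth lower bound on $\lambda^2$, tight at the original grid. Differentiating the distance equations and averaging with weights $w_h$ shows that this bound has differential $2\sum_aw_h(a)(p(a)-h)\cdot dp(a)$.

The function $\lambda^2$ is Lipschitz in the grid, hence differentiable almost everywhere. Where it is differentiable, any two holes must satisfy $w_h(a)(p(a)-h)=w_{h'}(a)(p(a)-h')$ for all $a$. Taking norms gives $w_h=w_{h'}$, and then $h=h'$. ☑

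**Proposition:** There is an absolute constant $c>0$ such that the evenly spaced grid has $R_T^*\ge cm^{0.17}-3$ for all $T\ge m^2$.

*Proof:* Represent distributions by the probability of rain, and put $\ell=1/(2m)$ and $T_0=m^2$. Dagan et al. (2025) show that in $T_0$ periods Nature can force $E\sum_an(a)|p(a)-q(a)|=\Omega(T_0^{0.54389})$ against any forecaster. By Cauchy–Schwarz, $Ec_{T_0}=\Omega(m^{0.17})$.

At date $T_0$ let $y=p(a)-q(a)$ for each announcement, with $y=0$ if it is unused. By symmetry, suppose that at least half of $c_{T_0}$ comes from announcements with $y>0$. Nature then never lets it rain again. Let an announcement have $n$ uses up to $T_0$ and $j$ afterwards, and put $\theta=\max(\ell,y)\le p$. Half of its final cost is

$$\frac{(ny+jp)^2}{n+j}\ge n(2\theta y-\theta^2)+j(2\theta p-\theta^2)\ge n\Big((y^+)^2-\frac{y^2}4-5\ell^2\Big)+j\ell^2.$$

Summing gives $c_T\ge\lambda^2T+c_{T_0}/4-12\ell^2T_0=\lambda^2T+c_{T_0}/4-3$. ☑
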